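# The Order of Matrix Convexity Required by a Weight Matrix, With Applications to Weighted Barriers for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how much matrix convexity a function $f$ on $(0,\infty)$ needs for the weighted trace $\langle W,f(X)\rangle$ to be convex. Let $W\neq0$ be positive semidefinite, with eigenvalues $w_1\le\cdots\le w_n$. We show that the least $r$ for which every matrix convex function of order $r$ will do is, up to absolute constant factors, $\min_k\{k+\log_2(w_n/w_k)\}$. The same holds for monotonicity. For a nonzero projection the answer is exact: the weighted trace of a continuous $f$ is convex if and only if $f$ is matrix convex of order one more than the corank. The main tool is an inequality that does not depend on the dimension. If $g$ is matrix monotone of order $r\ge2$ and $Y\succeq X\succ0$ have any size, then the negative part of $g(Y)-g(X)$ has trace at most $32\sqrt r\,2^{-r}\operatorname{tr}(g(Y)-g(X))$. As an application, we obtain self-concordant weighted barrier functions for semidefinite programming from smooth functions that are matrix monotone of a finite order determined by the weight.

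**Keywords:** matrix convexity of finite order, matrix monotonicity, Löwner matrix, weighted center, semidefinite programming.

**AMS subject classification:** 15A42, 47A63, 90C22.

## 1 Introduction

A real function $f$ on $(0,\infty)$ acts on a positive definite matrix $X$ through its eigenvalues, and convexity of $f(X)$ can be understood in two very different senses. The trace of $f(X)$ is convex as soon as $f$ is convex. Convexity in the semidefinite order on $r\times r$ matrices, called *$r$-convexity*, becomes more restrictive as $r$ grows [9]. By the theory that began with Löwner [16] and Kraus [15], only analytic functions are $r$-convex for every $r$; see [2, 7]. This paper is about what lies between the two senses.

The question comes from semidefinite programming (SDP). Brinkhuis, Luo and Zhang [5] define the weighted center of an SDP by means of the barrier $-\langle W,\log X\rangle$, where $W$ is an $n\times n$ weight matrix. They deduce the convexity of this barrier from the matrix convexity of $-\log$. For a general barrier $\langle W,f(X)\rangle$, that argument uses $n$-convexity of $f$, whereas for $W=I$ ordinary convexity is enough. Which order does a given weight really require?

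Let $r_c(W)$ be the least $r$ such that $\langle W,f(X)\rangle$ is convex for every $r$-convex $f$ on $(0,\infty)$. Let $r_m(W)$ be the corresponding number for monotonicity. For $W\ne0$ with eigenvalues $0\le w_1\le\cdots\le w_n$, put

$$\rho(W):=\min_{k:\,w_k>0}\left\{k+\log_2\frac{w_n}{w_k}\right\}.\tag{1}$$

Our main result (Section 4) is that

$$\tfrac1{10}\rho(W)\le r_m(W)\le\rho(W)+\tfrac32\log_2\rho(W)+7,\qquad r_m(W)-1\le r_c(W)\le r_m(W).\tag{2}$$

Thus one pays for the number of small eigenvalues that are set aside, and for the logarithm of the condition number of the remaining ones. The dimension itself costs nothing. For instance, order 3 is enough for all weights of condition number at most 3, whatever their size. The upper bound rests on an estimate for the negative eigenvalues that appear when a function of order $r$ is applied to matrices of size larger than $r$ (Section 3). The lower bound uses an explicit piecewise rational function (Appendix A). We also show that $-\langle W,g(X)\rangle-\log\det X$ is self-concordant for every smooth $g$ that is matrix monotone of order $r_m(W)+2$, and that this order is within two of the best possible (Section 5).

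The earlier work on a fixed weight that we know of concerns the two ends of this scale. Sano and Yatsu [17], Bikchentaev and Tikhonov [3], and Hoa and Tikhonov [12] studied weighted trace inequalities for functions that are not 2-monotone or 2-convex, where such inequalities can force the weight to be scalar. At the other end, Hoa and Tikhonov [13] proved that monotonicity or convexity with respect to one normal state on an infinite dimensional Hilbert space forces the same property in all orders. Audenaert [1] bounded the Schur multiplier norms of Löwner matrices. His bounds are independent of $n$ for functions that are monotone of all orders, and grow with $n$ for concave functions. Blekherman, Dey, Shu and Sun [4] studied general matrices whose $r\times r$ principal submatrices are positive semidefinite. For trace one, their sharp lower bound on the least eigenvalue is $-(n-r)/(n(r-1))$. For Löwner matrices we obtain a bound that is exponentially small in $r$ and controls the sum of all negative eigenvalues. Finally, the self-concordance statement was proved by Faybusovich and Zhou [8] for functions that are monotone of all orders.

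We write $\mathcal H^n$, $\mathcal H^n_+$ and $\mathcal H^n_{++}$ for the Hermitian, positive semidefinite and positive definite $n\times n$ matrices, and $\langle X,Y\rangle=\operatorname{tr}XY$. A *weight* is a nonzero $W\in\mathcal H^n_+$. Its eigenvalues $w_j$ are listed in increasing order. The eigenvalues $\lambda_j$ of any other $\Delta\in\mathcal H^n$ are listed in decreasing order, and

$$\tau_k(\Delta):=\lambda_k+\cdots+\lambda_n,\qquad \nu(\Delta):=\sum_j\max\{-\lambda_j,0\}.$$

Both functions are positively homogeneous, $\tau_k$ is concave, and $\nu$ is convex. Moreover, $\nu(\Delta+P)\le\nu(\Delta)$ for $P\succeq0$. Divided differences are written $f[x_1,\ldots,x_N]$, and *smooth* means $C^\infty$.

## 2 Matrix functions of finite order

Unless stated otherwise, functions are real, continuous and defined on $(0,\infty)$.

**Definition 2.1** A function $g$ on an open interval $J$ is *$r$-monotone* if $g(X)\preceq g(Y)$ for all $X\preceq Y$ in $\mathcal H^r$ with spectra in $J$. A function $f$ on $J$ is *$r$-convex* if $f((1-s)X+sY)\preceq(1-s)f(X)+sf(Y)$ for all $X,Y\in\mathcal H^r$ with spectra in $J$ and all $s\in[0,1]$.

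**Definition 2.2** Let $W\in\mathcal H^n_+$ be a weight. Its *convexity order* $r_c(W)$ is the least $r\ge1$ such that $\langle W,f(X)\rangle$ is convex on $\mathcal H^n_{++}$ for every $r$-convex $f$. Its *monotonicity order* $r_m(W)$ is the least $r\ge1$ such that $\langle W,g(X)\rangle$ is nondecreasing on $\mathcal H^n_{++}$ for every $r$-monotone $g$.

Both orders are at most $n$ and depend only on the eigenvalues of $W$. We use the following characterizations. The matrix criteria go back to Löwner and Kraus, and the form given here is due to Heinävaara; see [10] and [11, Theorems 4.1 and 5.3]. The case $r=1$ is elementary.

**Theorem 2.3** *Let $J$ be an open interval, and let $q$ range over the real polynomials of degree at most $r-1$.*

1. *A function $g$ is $r$-monotone on $J$ if and only if $(gq^2)[x_1,\ldots,x_{2r}]\ge0$ for all $q$ and all distinct points of $J$. For $g\in C^1$, this holds if and only if all Löwner matrices $(g[x_i,x_j])_{r\times r}$ are positive semidefinite.*
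2. *A function $f$ is $r$-convex on $J$ if and only if $(fq^2)[x_1,\ldots,x_{2r+1}]\ge0$ for all $q$ and all distinct points of $J$. For $f\in C^2$, this holds if and only if $(f[x_i,z,x_j])_{r\times r}\succeq0$ for all $z,x_1,\ldots,x_r\in J$.*

As in [5], we write $f^{(k)}(X)[H,\ldots,H]$ for the coefficient of $t^k$ in the Taylor expansion of $f(X+tH)$. For $f\in C^k$ and $X=\operatorname{Diag}(x_1,\ldots,x_n)$, the Daleckii–Krein formula (see [14, Section 6.6] and [5, Theorem 3.6]) reads

$$f^{(k)}(X)[H,\ldots,H]_{i_0i_k}=\sum_{i_1,\ldots,i_{k-1}}f[x_{i_0},\ldots,x_{i_k}]\,H_{i_0i_1}\cdots H_{i_{k-1}i_k}.\tag{3}$$

Given points $x_1,\ldots,x_n>0$ and a vector $d\in\mathbb C^n$, put

$$\Delta_g:=\left(d_i\bar d_j\,g[x_i,x_j]\right)_{n\times n}=g^{(1)}(X)[dd^*].$$

Let $\mathcal L_r$ be the set of all such matrices, of any size, with $g$ smooth and $r$-monotone.

**Lemma 2.4** *Let $\mathcal K\subseteq\mathcal H^n$ be a closed convex cone that contains $U\Delta U^*$ for every unitary $U$ and every $n\times n$ matrix $\Delta\in\mathcal L_r$. Then $\mathcal K$ contains the matrices*

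$$g(Y)-g(X)\quad(X\preceq Y)\qquad\text{and}\qquad(1-s)f(X)+sf(Y)-f((1-s)X+sY)\quad(0\le s\le1)\tag{4}$$

*for all $X,Y\in\mathcal H^n_{++}$, all $r$-monotone $g$ and all $r$-convex $f$.*

**Proof.** Averaging $f(xe^t)$ or $g(xe^t)$ against a smooth probability density in $t$, supported near $0$, preserves the order. So we may assume that $f$ and $g$ are smooth.

The first matrix in (4) is an integral of first derivatives in the direction $Y-X$. This direction is a sum of matrices $dd^*$, so the derivatives lie in $\mathcal K$.

The second matrix is an integral of second derivatives against a nonnegative kernel. By (3), a second derivative at a diagonal matrix is a sum over $j$ of matrices $\Delta_g$, where $g=f[\,\cdot\,,x_j]$ and $d$ is the $j$th column of $H$. These belong to $\mathcal L_r$ by Theorem 2.3. **Q.E.D.**

A function of finite order need not have a Löwner integral representation. We replace integration against the Löwner measure by a linear functional on rational functions of a variable $u$. For smooth $g$, points $x_i>0$ and a real polynomial $p$ of degree less than $N$, define

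$$\ell_g\!\left(\frac{p(u)}{\prod_{i=1}^N(u+x_i)}\right):=(-1)^N(\check p\,g)[x_1,\ldots,x_N],\qquad \check p(x):=p(-x).\tag{5}$$

Inserting a common factor $u+x$ does not change the right side. Hence $\ell_g$ is well defined and linear. The right side is also smooth in the points $x_i$ and in the coefficients of $p$. Applied to difference quotients, this shows that $\ell_g$ commutes with differentiation in these parameters. Note that

$$g[x,y]=\ell_g\!\left(\frac1{(u+x)(u+y)}\right).$$

Let $\mathcal R_N$ be the set of rational functions as in (5) with $\deg p\le N-2$. These sets increase with $N$. If $\chi$ is a real rational function that is bounded at infinity and has all its poles in $(-\infty,0)$, put

$$g_\chi(x):=-\ell_g\!\left(\frac{\chi(u)}{u+x}\right).$$

Then $g_\chi$ is smooth, $g_1=g$, and $\ell_{g_\chi}(R)=\ell_g(\chi R)$. The last identity follows from partial fractions when $R$ has simple poles, and by continuity in general. Poles are always counted with multiplicity.

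**Lemma 2.5** *Let $g$ be smooth and $r$-monotone, with $r\ge2$.*

1. *If $R\in\mathcal R_{2r-1}$ is nonnegative on $[0,\infty)$, then $\ell_g(R)\ge0$.*
2. *If $\chi$ is as above, is nonnegative on $[0,\infty)$, and has at most $2k$ poles, where $k\le r-2$, then $g_\chi$ is $(r-k-1)$-monotone.*
3. *The function $-g$ is $(r-1)$-convex.*

**Proof.** Write $R=p/\omega$, where $\omega$ has $2r-1$ factors $u+x_i$. The polynomial $p$ is nonnegative on $[0,\infty)$ and has degree at most $2r-3$. By the Markov–Lukács theorem, it is a sum of terms $q^2$ and $uq^2$ with $\deg q\le r-2$. For $t>0$, Theorem 2.3 gives

$$\ell_g\!\left(\frac{(u+t)q^2}{\omega}\right)=\ell_g\!\left(\frac{((u+t)q)^2}{(u+t)\omega}\right)\ge0.$$

Letting $t\to0$ and $t\to\infty$ shows that $\ell_g(uq^2/\omega)\ge0$ and $\ell_g(q^2/\omega)\ge0$. This proves part 1.

For part 2, put $s=r-k-1$ and apply part 1 to $\chi q^2/\prod_{i=1}^{2s}(u+x_i)$ with $\deg q\le s-1$. For part 3, apply it to $q^2/\omega$ with $\deg q\le r-2$. In both cases Theorem 2.3 gives the conclusion. **Q.E.D.**

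The next lemma is the classical fact that a Schur complement of a Löwner matrix is again a Löwner matrix, up to diagonal scaling; compare [7, 9].

**Lemma 2.6** *Let $\Delta\in\mathcal L_r$, and let $S$ be a set of $k<r$ indices. Then $\Delta=P+\Delta'$, where $P\succeq0$, $\Delta'\in\mathcal L_{r-k}$, and the rows and columns of $\Delta'$ indexed by $S$ vanish. If the principal submatrix $\Delta_S$ is positive definite, one can take for $\Delta'$ the Schur complement $\Delta/\Delta_S$, bordered by zeros.*

**Proof.** We eliminate one index $i$ at a time. If $\Delta_{ii}=0$, then row $i$ vanishes, because the $2\times2$ principal submatrices are positive semidefinite. There is then nothing to do.

Otherwise let $\Delta=\Delta_g$ and $t=x_i$. Since $g$ is nondecreasing and $g'(t)>0$, we have $g[x,t]>0$ for all $x$. Thus

$$h(x):=\frac{g[x,t,t]}{g'(t)\,g[x,t]}=\frac1{g'(t)(x-t)}-\frac1{g(x)-g(t)}$$

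is smooth. The second expression gives

$$g[x,y]-\frac{g[x,t]\,g[t,y]}{g'(t)}=(g(x)-g(t))(g(y)-g(t))\,h[x,y].$$

On any $r-1$ points, the left side is a Schur complement of a positive semidefinite matrix. Hence the Löwner matrices of $h$ of size $r-1$ are positive semidefinite, first at points different from $t$ and then everywhere by continuity. So the Schur complement of $\Delta$ at $i$ lies in $\mathcal L_{r-1}$. This step subtracts a positive semidefinite matrix and preserves zero rows. **Q.E.D.**

## 3 Estimating the negative eigenvalues

Define

$$\epsilon_2:=\tfrac92,\qquad \epsilon_r:=\min\left\{\tfrac12,\ 32\sqrt r\,2^{-r}\right\}\quad(r\ge3).$$

Note that $\epsilon_r\le32\sqrt r\,2^{-r}$ for every $r\ge2$. This section is devoted to the following result.

**Theorem 3.1** *Let $1\le r\le n$, and let $\Delta\in\mathcal H^n$ be either of the matrices in* (4), *with $g$ being $r$-monotone or $f$ being $r$-convex. Then*

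$$\tau_r(\Delta)\ge0,\qquad\text{and}\qquad\nu(\Delta)\le k\,\epsilon_{r-k+1}\,\tau_k(\Delta)\quad\text{for }1\le k<r.\tag{6}$$

*In particular, $\nu(\Delta)\le\epsilon_r\operatorname{tr}\Delta$ if $r\ge2$.*

For $r>n$ the last inequality is trivial, since then $\Delta\succeq0$. The proof has three steps. We treat orders two and three in Subsection 3.1, obtain the exponential decay in Subsection 3.2, and pass from the trace to $\tau_k$ in Subsection 3.3.

### 3.1 An integral representation

**Lemma 3.2** *If $\Delta\in\mathcal L_3$, then $\nu(\Delta)\le\frac12\operatorname{tr}\Delta$. If $\Delta\in\mathcal L_2$, then $\nu(\Delta)\le\frac92\operatorname{tr}\Delta$.*

**Proof.** Fix the points $x_i$ and the vector $d$. We first consider the $C^1$ functions

$$G_t(x):=\begin{cases}x,&x\le t,\\ 2t-t^2/x,&x\ge t,\end{cases}\qquad G_t'(x)=\min\{1,t^2/x^2\}.$$

For $x,y\ne t$, put $\xi_x=\min\{x/t,t/x\}$, $s_x=\operatorname{sign}(x-t)$, and

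$$\Gamma(x,y)=\frac{(1-\xi_x)(1-\xi_y)}{1-\xi_x\xi_y}.$$

Expanding in a geometric series shows that $\Gamma$ is a positive semidefinite kernel. Also $\Gamma(x,x)\le1$. The quotient $G_t[x,y]/\sqrt{G_t'(x)G_t'(y)}$ equals $1$ when $x$ and $y$ are on the same side of $t$. When $x<t<y$, it equals

$$1+\frac{(t-x)(y-t)}{t(y-x)}=1+\Gamma(x,y).$$

In all cases it is therefore $1+\frac12\Gamma(x,y)-\frac12s_xs_y\Gamma(x,y)$. Only the last term can contribute to $\nu$. Since $\nu(-\Delta)=\nu(\Delta)+\operatorname{tr}\Delta$, we obtain, for $t\notin\{x_1,\ldots,x_n\}$,

$$\nu(\Delta_{G_t})\le\tfrac12\operatorname{tr}\Delta_{G_t},\qquad\nu(-\Delta_{G_t})\le\tfrac32\operatorname{tr}\Delta_{G_t}.\tag{7}$$

Now let $g$ be smooth and 2-monotone, and define

$$\begin{aligned}
\alpha(t)&=t\,\ell_g\big((u+t)^{-3}\big)=-\tfrac12tg''(t),\\
\beta(t)&=\ell_g\big(u(u+t)^{-3}\big)=g'(t)+\tfrac12tg''(t),\\
\psi(t)&=3\,\ell_g\big(u(u+t)^{-4}\big)=-\tfrac12\big(3g''(t)+tg'''(t)\big).
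\end{aligned}$$

Lemma 2.5 gives $\alpha,\beta\ge0$. Moreover $\alpha+\beta=g'$, $(t^2\alpha)'=t^2\psi$ and $\beta'=-\psi$. Choose $0<a<b$ with all $x_i\in(a,b)$. For $x\in(a,b)$, these identities yield

$$g'(x)=\frac{a^2\alpha(a)}{x^2}+\beta(b)+\int_a^bG_t'(x)\psi(t)\,dt.$$

The Löwner matrices of $-1/x$ and of $x$ are positive semidefinite. Consequently

$$\Delta_g=P+\int_a^b\Delta_{G_t}\psi(t)\,dt,\qquad P\succeq0.$$

Let $\psi_\pm=\max\{\pm\psi,0\}$ and $I_\pm=\int_a^b\operatorname{tr}\Delta_{G_t}\,\psi_\pm(t)\,dt$. Then (7) gives

$$\nu(\Delta_g)\le\tfrac12I_++\tfrac32I_-,\qquad\operatorname{tr}\Delta_g=\operatorname{tr}P+I_+-I_-.\tag{8}$$

If $g$ is 3-monotone, then $\psi\ge0$ by Lemma 2.5. So $I_-=0$, and the first assertion follows.

For the second assertion, observe that

$$t\psi(t)=3\alpha(t)-3t^2\ell_g\big((u+t)^{-4}\big)=3\beta(t)-3\ell_g\big(u^2(u+t)^{-4}\big).$$

Both subtracted terms are nonnegative by Theorem 2.3. Hence $\psi_+\le3\alpha/t=-\frac32g''$ and $t^2\psi_+\le3t\beta=\frac32(t^2g')'$. Using also $0\le\alpha,\beta\le g'$, we find

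$$\beta(b)+\int_x^b\psi_+\,dt\le\tfrac32g'(x),\qquad a^2\alpha(a)+\int_a^xt^2\psi_+\,dt\le\tfrac32x^2g'(x).$$

Thus $\operatorname{tr}P+I_+\le3\operatorname{tr}\Delta_g$. By (8), $I_-\le2\operatorname{tr}\Delta_g$ and $\nu(\Delta_g)\le\frac92\operatorname{tr}\Delta_g$. **Q.E.D.**

### 3.2 A localization argument

We now split $\ell_g$ by a rational partition of unity. Each piece is concentrated near one value $u=t$, and Schur complements at points near $t$ remove nearly all of its trace. Each of the two operations uses about half of the available order. Lemma 3.2 then applies to what is left.

**Proposition 3.3** *If $r\ge2$ and $\Delta\in\mathcal L_r$, then $\nu(\Delta)\le\epsilon_r\operatorname{tr}\Delta$.*

**Proof.** By Lemma 3.2, it remains to prove the bound $32\sqrt r\,2^{-r}$ for $r\ge5$. Let $\Delta=\Delta_g$, and put $m=\lfloor(r-5)/2\rfloor$ and $\gamma_m=(2m+1)\binom{2m}{m}$. For $t>0$, define the rational functions of $u$

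$$z_t=\frac{u-t}{u+t},\qquad\sigma_t=\frac{ut}{(u+t)^2}=\frac{1-z_t^2}{4},\qquad\Phi_t=\gamma_m\int_0^{t/(u+t)}s^m(1-s)^m\,ds.$$

The constant $\gamma_m$ normalizes the integral over $[0,1]$ to $1$. We have $t\,\partial_t\Phi_t=\chi_t$, where $\chi_t:=\gamma_m\sigma_t^{m+1}$. Hence, for $0<a<b$,

$$g=g_{\Phi_a}+\int_a^bg_{\chi_t}\,\frac{dt}t+g_{1-\Phi_b}.\tag{9}$$

*The integrand.* Fix $t$ and put $h=g_{\chi_t}$. By Lemma 2.5, $h$ is monotone of order $r-m-2\ge m+3$. Choose distinct points $t_1,\ldots,t_m>0$, different from all $x_i$. Enlarge $\Delta_h$ by adding these points, with corresponding entries $1$ in the vector $d$. By Lemma 2.6, the enlarged matrix equals $P+\Delta'$, where $P\succeq0$ and $\Delta'\in\mathcal L_3$ vanishes in the added rows and columns. Lemma 3.2 gives

$$\nu(\Delta_h)\le\nu(\Delta')\le\tfrac12\operatorname{tr}\Delta'.$$

To estimate $\Delta'_{ii}$, consider

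$$R_i(u):=\frac1{u+x_i}\prod_{j=1}^m\frac{(u-t_j)(x_i-t_j)}{(u+t_j)(x_i+t_j)}=\frac1{u+x_i}+\sum_{j=1}^m\frac{c_j}{u+t_j}.$$

The expansion has this form because the product equals $1$ at $u=-x_i$. Take the vector with entry $1$ at index $i$, entries $\bar d_ic_j$ at the added indices, and zeros elsewhere. At this vector, the quadratic form of $\Delta'$ equals $\Delta'_{ii}$, and that of $P+\Delta'$ equals $|d_i|^2\ell_h(R_i^2)$. Thus

$$\nu(\Delta_h)\le\tfrac12\sum_i|d_i|^2\ell_g(\chi_tR_i^2).$$

Let all $t_j$ tend to $t$. The limit of $\chi_tR_i^2$ is $\chi_tz_t^{2m}/(u+x_i)^2$ times a constant in $[0,1]$. On $[0,\infty)$,

$$\chi_tz_t^{2m}=\gamma_m4^{-m}\big(z_t^2(1-z_t^2)\big)^m\sigma_t\le\gamma_m16^{-m}\sigma_t.$$

After division by $(u+x_i)^2$, these functions have a common denominator of degree $4m+4\le2r-1$. So Lemma 2.5 yields

$$\nu(\Delta_h)\le\tfrac12\gamma_m16^{-m}\sum_i|d_i|^2\,\ell_g\!\left(\frac{\sigma_t}{(u+x_i)^2}\right).$$

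Next, for $u\ge0$,

$$\int_a^b\sigma_t\,\frac{dt}t=\frac b{u+b}-\frac a{u+a}\le1.$$

We apply Lemma 2.5 once more and use $\sum_i|d_i|^2\ell_g((u+x_i)^{-2})=\operatorname{tr}\Delta_g$. It follows that the integral in (9) contributes at most $\frac12\gamma_m16^{-m}\operatorname{tr}\Delta_g$ to $\nu(\Delta_g)$.

*The boundary terms.* For $u\ge0$, we have $0\le\Phi_a\le\gamma_ma/(u+a)$ and $0\le1-\Phi_b\le\gamma_mu/(u+b)$. For fixed $x,y>0$, there is a constant $K$ such that, for $u\ge0$,

$$\left|\frac{xy}{(u+x)(u+y)}-\frac1{(u+1)^2}\right|\le\frac{Ku}{(u+1)^2},\qquad\left|\frac1{(u+x)(u+y)}-\frac1{(u+1)^2}\right|\le\frac K{(u+1)^3}.$$

Multiply the first difference by $\Phi_a$ and the second by $1-\Phi_b$. The products are bounded in absolute value by $K\gamma_ma(u+1)^{-2}$ and $K\gamma_mb^{-1}(u+1)^{-2}$, respectively. Each comparison involves a common denominator of degree $2m+5\le2r-1$. Hence Lemma 2.5 gives

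$$g_{\Phi_a}[x,y]=\frac{g_{\Phi_a}'(1)}{xy}+O(a),\qquad g_{1-\Phi_b}[x,y]=g_{1-\Phi_b}'(1)+O(1/b).$$

The two derivatives at $1$ are nonnegative by the same lemma. So the leading terms are positive semidefinite kernels, and the boundary terms contribute $O(a+1/b)$ to $\nu(\Delta_g)$.

Letting $a\to0$ and $b\to\infty$ gives $\nu(\Delta_g)\le\frac12\gamma_m16^{-m}\operatorname{tr}\Delta_g$. Finally, $\binom{2m}m\le4^m/\sqrt{2m+1}$ and $2m\ge r-6$, so

$$\tfrac12\gamma_m16^{-m}\le\tfrac12\sqrt{2m+1}\,4^{-m}\le32\sqrt r\,2^{-r}.$$

**Q.E.D.**

### 3.3 Removing the largest eigenvalues

Let $e_j$ denote the $j$th elementary symmetric polynomial, with $e_0=1$. These polynomials were used in [4] to study matrices with positive semidefinite principal submatrices. The following property of them is standard, and we include its short proof.

**Lemma 3.4** *Let $\lambda\in\mathbb R^n$ satisfy $e_1(\lambda),\ldots,e_k(\lambda)>0$. Then $e_k(\lambda)/e_{k-1}(\lambda)\le\lambda_k+\cdots+\lambda_n$.*

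**Proof.** The case $k=1$ is trivial. For $k\ge2$, write $e_j=e_j(\lambda)$ and $e_j'=e_j(\lambda_2,\ldots,\lambda_n)$. Since $e_j=e_j'+\lambda_1e_{j-1}'$, Newton's inequalities give

$$e_je_j'-e_{j+1}e_{j-1}'=(e_j')^2-e_{j+1}'e_{j-1}'\ge0.$$

Starting from $e_0'=1$, we find successively that $e_1',\ldots,e_{k-1}'>0$. The case $j=k-1$ then gives $e_k/e_{k-1}\le e_{k-1}'/e_{k-2}'$, and induction completes the proof. **Q.E.D.**

**Proof of Theorem 3.1:** The inequalities (6) define a closed convex cone that is invariant under unitary conjugation. By Lemma 2.4, it suffices to prove them for $\Delta=\Delta_g\in\mathcal L_r$.

By continuity, we may assume that the $x_i$ are distinct and the $d_i$ are nonzero, and we may replace $g$ by $g+\eta\log$ with $\eta>0$. Since

$$\log[x,y]=\int_0^\infty\frac{du}{(u+x)(u+y)},$$

all principal submatrices of $\Delta$ of size at most $r$ are then positive definite. Let $\lambda$ be the vector of eigenvalues of $\Delta$. Then $e_j(\lambda)=\sum_{|S|=j}\det\Delta_S>0$ for $j\le r$, and Lemma 3.4 gives $\tau_r(\Delta)>0$.

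For $k<r$, we average over principal submatrices as in volume sampling [6]:

$$\sum_{|S|=k-1}\det\Delta_S\cdot\operatorname{tr}(\Delta/\Delta_S)=\sum_{|S|=k-1}\ \sum_{i\notin S}\det\Delta_{S\cup\{i\}}=k\,e_k(\lambda).$$

Hence some $S$ of size $k-1$ satisfies

$$\operatorname{tr}(\Delta/\Delta_S)\le k\,e_k(\lambda)/e_{k-1}(\lambda)\le k\,\tau_k(\Delta).$$

Lemma 2.6 and Proposition 3.3 now give $\nu(\Delta)\le\nu(\Delta/\Delta_S)\le\epsilon_{r-k+1}\,k\,\tau_k(\Delta)$. **Q.E.D.**

## 4 The order of a weight matrix

Theorem 3.1 is applied through the following inequality. If $\tau_k(\Delta)\ge0$, then $\lambda_1,\ldots,\lambda_k\ge0$. The rearrangement inequality for traces therefore gives

$$\langle W,\Delta\rangle\ge\sum_{j=1}^nw_j\lambda_j\ge\sum_{j=k}^nw_j\lambda_j\ge w_k\,\tau_k(\Delta)-(w_n-w_k)\,\nu(\Delta).\tag{10}$$

We begin with projections, for which the answer is exact for each individual function.

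**Theorem 4.1** *Let $1\le r\le n$, let $P\in\mathcal H^n$ be an orthogonal projection of rank $n-r+1$, and let $f$ be continuous on $(0,\infty)$. Then $\langle P,f(X)\rangle$ is convex on $\mathcal H^n_{++}$ if and only if $f$ is $r$-convex. It is nondecreasing if and only if $f$ is $r$-monotone.*

**Proof.** Sufficiency follows from Theorem 3.1 and (10) with $k=r$. Conversely, if the property holds for $P$, then by unitary conjugation it holds for every projection of the same rank. Apply it to $vv^*\oplus I_{n-r}$, where $v\in\mathbb C^r$ is any unit vector, and to matrices $X=X_0\oplus I_{n-r}$. This shows that $v^*f(X_0)v$ is convex, respectively nondecreasing, on $\mathcal H^r_{++}$. **Q.E.D.**

For general weights, we first compare the two orders.

**Lemma 4.2** *Every weight satisfies $r_c(W)\le r_m(W)\le r_c(W)+1$.*

**Proof.** Let $r=r_m(W)$, and let $\Delta\in\mathcal L_r$ have size $n$. For unitary $U$, the number $\langle W,U\Delta U^*\rangle$ is a derivative of a nondecreasing function in a positive semidefinite direction. So it is nonnegative. Lemma 2.4, applied to the half-space $\{\Delta:\langle W,\Delta\rangle\ge0\}$, gives $r_c(W)\le r$.

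Next let $g$ be smooth and $(r_c(W)+1)$-monotone. By part 3 of Lemma 2.5, $\langle W,g(X)\rangle$ is concave. For $H\succeq0$, the function $t\mapsto\langle W,g(X+tH)\rangle$ is thus concave on $[0,\infty)$. It is also bounded below by $g(\lambda_{\min}(X))\operatorname{tr}W$, so it is nondecreasing. Smoothing as in Lemma 2.4 extends this to all $(r_c(W)+1)$-monotone $g$. **Q.E.D.**

The first part of the next proposition is a characterization of the trace of the kind found in [3, 17].

**Proposition 4.3** *Let $W$ be a weight.*

1. *Each of $r_c(W)$ and $r_m(W)$ equals $1$ if and only if $W$ is a multiple of $I$.*
2. *If $1\le k<r$, $k\le n$ and $k\,\epsilon_{r-k+1}(w_n-w_k)\le w_k$, then $r_m(W)\le r$.*

*In particular, let $W\succ0$ have condition number $\kappa$. Then both orders equal $2$ if $1<\kappa\le11/9$, and both are at most $3$ if $\kappa\le3$.*

**Proof.** Multiples of $I$ have both orders equal to $1$ by Theorem 4.1. Conversely, suppose that either order is $1$. Then $r_c(W)=1$ by Lemma 4.2. In any orthonormal basis, with matrix units $E_{ij}$, take

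$$f(x)=(x-1)^4,\qquad X=\operatorname{Diag}(1,2,\ldots,2),\qquad H=E_{11}+\eta(E_{12}+E_{21}).$$

Since $f[1,1,1]=0$ and $f[1,1,2]=1$, formula (3) gives

$$0\le\langle W,f^{(2)}(X)[H,H]\rangle=2\eta\operatorname{Re}W_{12}+O(\eta^2).$$

So $\operatorname{Re}W_{12}=0$ in every orthonormal basis. Let $v_1,v_n$ be orthonormal eigenvectors for $w_1,w_n$. A basis starting with $(v_1\pm v_n)/\sqrt2$ shows that $w_1=w_n$.

Part 2 is trivial if $r>n$. Otherwise (6) gives $\tau_k(\Delta)\ge0$, and (6) and (10) together give $\langle W,\Delta\rangle\ge0$ for the matrices in (4). The last assertions follow by taking $k=1$. **Q.E.D.**

Part 2 permits a ratio $w_n/w_k$ that is exponential in $r-k$. The next result shows that exponential growth in the order is the limit. Its proof is computational and is given in Appendix A.

**Theorem 4.4** *If $2\le r<n$ and $r_m(W)\le r$, then $w_n\le2^{9r}w_r$.*

We can now prove the main result.

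**Theorem 4.5** *Every weight $W$, of any size, satisfies* (2). *In particular,*

$$\tfrac1{20}\,\rho(W)\le r_c(W)\le r_m(W)\le8\,\rho(W).$$

**Proof.** Write $\rho=\rho(W)$, and let $k$ attain the minimum in (1). Then $1\le k\le\rho\le n$ and $w_n/w_k=2^{\rho-k}$. Put $r=\lfloor\rho+\frac32\log_2\rho+7\rfloor$, so that $k<r\le8\rho$. We have

$$k\,\epsilon_{r-k+1}\frac{w_n}{w_k}\le32\,k\sqrt r\;2^{\rho-r-1}\le32\,\rho\sqrt{8\rho}\cdot2^{-7}\rho^{-3/2}<1.$$

Proposition 4.3 gives $r_m(W)\le r$.

For the lower bound, put $r=r_m(W)$. If $r=1$, then $W$ is scalar and $\rho=1$. If $r=n$, then $\rho\le r$. Otherwise Theorem 4.4 gives $w_r>0$, and the choice $k=r$ in (1) gives $\rho\le10r$.

The comparison of the two orders is Lemma 4.2. Together with $r_c(W)\ge1$, it gives $r_c(W)\ge r_m(W)/2$. **Q.E.D.**

Small and large eigenvalues thus play different roles. By (10) with $k=2$, the weight $\operatorname{Diag}(1/\kappa,1,\ldots,1)$ needs only order two, however large $\kappa$ is. The weight $\operatorname{Diag}(1,\ldots,1,\kappa)$ has the same condition number, but it needs an order comparable to $\min\{n,1+\log_2\kappa\}$.

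We have not determined the best constants in (2). Likewise, the example in Appendix A shows that $\epsilon_r$ cannot be replaced by a number below $2^{-9r}$ in the last inequality of Theorem 3.1, but we do not determine the exact exponential rate.

## 5 Weighted barriers for semidefinite programming

For a weight $W$ and a function $g$, consider

$$\phi(X):=-\langle W,g(X)\rangle,\qquad F(X):=\phi(X)-\log\det X.$$

When $g=\log$, the function $F$ is the barrier of [5] with weight $W+I$. Recall that a convex function $F$ is *self-concordant* if its ordinary directional derivatives satisfy $|D^3F|\le2(D^2F)^{3/2}$. Faybusovich and Zhou [8] proved this for $g$ monotone of all orders. The next theorem needs only an order comparable to $\rho(W)$, and it gives the same constant.

**Theorem 5.1** *Let $g$ be smooth and $r$-monotone, with $r\ge r_m(W)+2$. Then $\phi$ is convex, and*

$$|\phi^{(3)}(X)[H,H,H]|\le\|X^{-1/2}HX^{-1/2}\|_F\;\phi^{(2)}(X)[H,H]\tag{11}$$

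*for all $X\in\mathcal H^n_{++}$ and $H\in\mathcal H^n$. Consequently $F$ is self-concordant. On the other hand, if $1\le r<r_m(W)$, then there is a smooth $r$-monotone $g$ for which $F$ is not convex.*

**Proof.** We may assume that $X=\operatorname{Diag}(x_1,\ldots,x_n)$. Put $V=(X+uI)^{-1}$, extend $\ell_g$ complex linearly, and define the Hermitian forms

$$B_\chi(p,q):=\ell_g\big(\chi\,q^*VWVp\big),\qquad p,q\in\mathbb C^n.$$

By (3), $B_\chi(p,p)=\langle W,g_\chi^{(1)}(X)[pp^*]\rangle$. Suppose that $\chi$ is as in Lemma 2.5, with at most two poles. Then $g_\chi$ is monotone of order $r-2\ge r_m(W)$, so $B_\chi$ is positive semidefinite.

Let $h_j$ be the columns of $H$, and put

$$\chi_{jk}=\frac1{(u+x_j)(u+x_k)},\qquad a_j=B_{1/(u+x_j)}(h_j,h_j)\ge0.$$

Formulas (3) and (5) give

$$\phi^{(2)}(X)[H,H]=\sum_ja_j,\qquad\phi^{(3)}(X)[H,H,H]=-\sum_{j,k}H_{jk}B_{\chi_{jk}}(h_j,h_k).$$

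In particular, $\phi$ is convex. The function $1/(u+x_j)-x_k\chi_{jk}=u\chi_{jk}$ is nonnegative on $[0,\infty)$ and has two poles. Hence $x_kB_{\chi_{jk}}(h_j,h_j)\le a_j$, and the same holds with $j$ and $k$ exchanged. Two applications of the Cauchy–Schwarz inequality now yield

$$|\phi^{(3)}(X)[H,H,H]|\le\sum_{j,k}\frac{|H_{jk}|}{\sqrt{x_jx_k}}\sqrt{a_ja_k}\le\eta\sum_ja_j,\qquad\eta:=\|X^{-1/2}HX^{-1/2}\|_F.$$

This is (11). With $a=2\sum_ja_j$, we obtain $D^2F=\eta^2+a$ and

$$|D^3F|\le2\eta^3+3\eta a\le2(\eta^2+a)^{3/2}.$$

Finally, let $r<r_m(W)$. After smoothing, there is a smooth $r$-monotone $g$ for which $\langle W,g(X)\rangle$ is not nondecreasing. By the argument in Lemma 4.2, it is not concave either. Multiplying $g$ by a large constant makes $F$ nonconvex. **Q.E.D.**

Now consider the SDP

$$\text{minimize }\langle C,X\rangle\quad\text{subject to }\langle A_i,X\rangle=b_i\ (i=1,\ldots,m),\quad X\succeq0,$$

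whose dual constraint is $Z=C-\sum_iy_iA_i\succeq0$. The existence and uniqueness of weighted centers [5, Theorem 4.3] carry over to these barriers.

**Corollary 5.2** *Suppose that the SDP and its dual are strictly feasible. Let $g$ be smooth and $(r_m(W)+2)$-monotone, with $g(x)/x\to0$ as $x\to\infty$. Then $\langle C,X\rangle+F(X)$ has a unique minimizer $X_w$ among the strictly feasible matrices, and*

$$Z_w:=g^{(1)}(X_w)[W]+X_w^{-1}$$

*is strictly dual feasible.*

**Proof.** Let $Z_0\succ0$ be dual feasible. On the primal feasible set, the objective is, up to a constant, at least

$$\lambda_{\min}(Z_0)\operatorname{tr}X-g(\lambda_{\max}(X))\operatorname{tr}W-\log\det X.$$

So its sublevel sets are compact subsets of $\mathcal H^n_{++}$. The objective is strictly convex by Theorem 5.1, and therefore has a unique minimizer.

The map $g^{(1)}(X_w)$ is self-adjoint, so the optimality condition reads $C-\sum_iy_iA_i=Z_w$. For $H\succeq0$, monotonicity gives

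$$\langle g^{(1)}(X_w)[W],H\rangle=\langle W,g^{(1)}(X_w)[H]\rangle\ge0.$$

Hence $Z_w\succeq X_w^{-1}\succ0$. **Q.E.D.**

## A Appendix: Proof of Theorem 4.4

We construct an $r$-monotone function with a Löwner matrix of size $r+1$ whose negative eigenvalue is not too small. The function is glued from two rational functions, obtained by sorting partial fractions according to sign. Heinävaara uses this device on finite sets in [11, Theorem 7.5]. We choose Chebyshev points in order to obtain explicit estimates.

*The function.* Put $m=r-1\ge1$, and let $T_N$ denote the Chebyshev polynomial of degree $N$. For $j=1,\ldots,2m$, let

$$\theta_j=\frac{(2j-1)\pi}{4m},\qquad z_j=\cos\theta_j,\qquad c_j=\frac{\sin\theta_j}{2m}.$$

The $z_j$ are the zeros of $T_{2m}$, none of them is $0$, and $1/T_{2m}'(z_j)=(-1)^{j-1}c_j$. On the interval $J=(-1/z_1,1/z_1)\supset[-1,1]$, define

$$g_+(x)=\sum_{j\text{ odd}}\frac{c_jx}{1-z_jx},\qquad g_-(x)=\sum_{j\text{ even}}\frac{c_jx}{1-z_jx}.$$

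The first divided difference of $x/(1-zx)$ is $1/((1-zx)(1-zy))$. So $g_+$ and $g_-$ are monotone of every order on $J$. By partial fractions,

$$g_+(x)-g_-(x)=\frac1{T_{2m}(1/x)}=2^{1-2m}x^{2m}+O(x^{2m+1}).\tag{12}$$

Let $g=g_-$ for $x\le0$ and $g=g_+$ for $x\ge0$.

Take a real polynomial $q$ of degree at most $m$. By (12), $gq^2\in C^{2m-1}$. By Theorem 2.3, its derivative of order $2m$ is nondecreasing on each side of $0$. At $0$ this derivative jumps by $(2m)!\,2^{1-2m}q(0)^2\ge0$. Hence the derivative of order $2m-1$ is convex, and all divided differences of $gq^2$ on $2m+2=2r$ points are nonnegative. Thus $g$ is a $C^1$ function that is $r$-monotone on $J$.

The function $\sum_{j=1}^{2m}c_j(1-z_jx)^{-2}$ is even and convex, and it dominates $g'$. Moreover,

$$\frac{c_j}{1-z_j}=\frac{\cot(\theta_j/2)}{2m}\le\frac4\pi,\qquad\sum_j\frac1{1-z_j}=\frac{T_{2m}'(1)}{T_{2m}(1)}=4m^2.$$

Therefore

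$$0<g'(x)\le16m^2/\pi\qquad\text{for }-1\le x\le1.\tag{13}$$

*A negative direction.* Let $y_0,\ldots,y_m\in[-1,0]$ be the points at which $T_m(2y+1)=\pm1$. Put

$$\omega(y)=\prod_{i=0}^m(y-y_i),\qquad Q(y)=\prod_{j\text{ even}}(1-z_jy),\qquad v_i=\frac{\omega(1)\,Q(y_i)}{Q(1)\,\omega'(y_i)}\ne0.$$

Since $\deg Q<\deg\omega$,

$$\sum_{i=0}^m\frac{v_i}{y-y_i}=\frac{\omega(1)\,Q(y)}{Q(1)\,\omega(y)}.$$

Evaluation at $y=1/z_j$, for even $j$, shows that $\sum_iv_i\,g_-[y_i,x]=0$ for every $x\in J$. Evaluation at $y=1$ gives $\sum_iv_i/(1-y_i)=1$. By (12), $g[y_i,1]=g_-[y_i,1]+1/(1-y_i)$. Hence

$$\sum_{i,j}v_iv_j\,g[y_i,y_j]=0,\qquad\sum_iv_i\,g[y_i,1]=1.$$

Let $L$ be the Löwner matrix of $g$ at the $r+1$ points $y_0,\ldots,y_m,1$. With $\gamma=g'(1)$ and $\xi=(v_0,\ldots,v_m,-1/\gamma)^T$, we obtain

$$\xi^TL\xi=-1/\gamma.\tag{14}$$

*The size of $v$.* Since $z_{2m+1-j}=-z_j$, we have $Q(-y)=\prod_{j\text{ odd}}(1-z_jy)$. The $z_j$ decrease with $j$. So for $0\le y\le1$,

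$$0<Q(-y)\le Q(y),\qquad Q(y)Q(-y)=\prod_{j\text{ even}}(1-z_j^2y^2)\le1.$$

It follows that $0<Q\le1$ on $[-1,0]$, and that

$$Q(1)^2\ge Q(1)Q(-1)=\prod_{j=1}^{2m}(1-z_j)=2^{1-2m}.$$

Let $l_i$ be the Lagrange polynomials for the points $y_i$. The numbers $l_i(1)=\omega(1)/((1-y_i)\omega'(y_i))$ have the same signs as $T_m(2y_i+1)$. Hence $\sum_i|l_i(1)|=T_m(3)\le6^m/2$, and

$$\sum_i|v_i|\le\frac{2\,T_m(3)}{Q(1)}\le\frac{12^m}{\sqrt2}.\tag{15}$$

*Scaling.* Let $D$ be the positive diagonal matrix with $D_{ii}^2=|\xi_i|/\sqrt{L_{ii}}$. Put $\Delta=DLD$ and $\sigma=\sum_i|\xi_i|\sqrt{L_{ii}}$. Then

$$\operatorname{tr}\Delta=\sigma=\|D^{-1}\xi\|^2.$$

By (14), the least eigenvalue of $\Delta$ is $-\delta$, where $\delta\ge1/(\gamma\sigma)$. The leading $r\times r$ block is positive semidefinite. By interlacing, the other $r$ eigenvalues are therefore nonnegative, and their sum is $\sigma+\delta$. From (13), (15) and $m^4\le32\cdot3^m$, we get

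$$1+\frac\sigma\delta\le(1+\sqrt\gamma\,\sigma)^2\le\left(2+\frac{16}{\pi\sqrt2}\,m^212^m\right)^2\le16\,m^4\,144^m\le2^{9r}.\tag{16}$$

*Conclusion.* Let $\mu$ be an increasing Möbius map from $(0,\infty)$ onto $J$. Then

$$(g\circ\mu)[s,t]=\sqrt{\mu'(s)\mu'(t)}\;g[\mu(s),\mu(t)].$$

So $g\circ\mu$ is $r$-monotone on $(0,\infty)$. By (3), the $n\times n$ matrix $\Delta\oplus0$ is a derivative of its matrix function in a positive semidefinite direction. Since $r_m(W)\le r$, it follows that $\langle W,U(\Delta\oplus0)U^*\rangle\ge0$ for every unitary $U$.

Choose $U$ so that the $r$ nonnegative eigenvalues of $\Delta$ are paired with $w_1,\ldots,w_r$, and $-\delta$ is paired with $w_n$. This is possible because $n>r$. Then

$$0\le w_r(\sigma+\delta)-w_n\delta,$$

and (16) gives $w_n\le2^{9r}w_r$. **Q.E.D.**
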